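\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\supp}{\operatorname{supp}}

\title{Second-Order Asymptotics of Distributed Sequential Hypothesis Testing at Zero Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sensor reports to a decision center, which has side information and can only tell the sensor to stop. We study the smallest type-II error probability $\beta$ when the type-I error probability is at most $\epsilon$, the expected number of samples is at most $n$, and the expected number of bits is at most $B$, where $\log n\ll B\ll n$. The leading term of $\log(1/\beta)$ is $n\theta/(1-\epsilon)$, where $\theta$ is the fixed-length zero-rate exponent. This corrects the value $n\theta$ stated in earlier work. The main result is the next term, which generically changes sign at $B\asymp n^{1/4}$. Below this threshold it is $-c\sqrt n/B$, with $c$ in closed form. Above it, it is $sB/(1-\epsilon)$, where $s$ is a divergence ratio of two channels. The converse holds for all encoders and rests on a strong converse whose error does not depend on the blocklength.
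\end{abstract}

\section{Introduction}

A detector that relies on a remote sensor spends two resources: the samples it waits for and the bits the sensor transmits. When bits are far scarcer than samples, the error exponent does not show what a bit is worth, and one has to look at the next term.

Suppose first that one terminal sees all the data, whose law is $P$ under the null hypothesis and $Q$ under the alternative. A type-I error rejects a true null, and a type-II error accepts a false one. A fixed-length test with type-I error probability $\epsilon$ has type-II exponent $D(P\|Q)$, with a correction of order $\sqrt n$ in the logarithm of the error probability. A sequential test \cite{Wald} chooses when to stop. Under a constraint on its expected length, the correction to the first-order term is bounded \cite{LiTan}.

Testing under a communication constraint goes back to Ahlswede and Csisz\'ar \cite{AC}. Han \cite{Han} gave a one-bit test with exponent $\theta$, the least divergence from $Q$ of a law with the marginals of $P$. Shalaby and Papamarcou \cite{SP} proved that no fixed-length zero-rate test does better when $Q>0$. Interactive and noisy links are treated in \cite{Katz} and \cite{BSW}. Watanabe \cite{Watanabe} obtained the fixed-length $\sqrt n$ term for encoders that depend only on the type. Sequential tests with conditionally independent sensors are studied in \cite{Mei,FM}. The closest work to this one is that of Salehkalaibar and Tan \cite{ST}, who introduced the sequential zero-rate problem for dependent observations with stop-feedback. Their Theorem~1 states that the exponent is again $\theta$ for every $\epsilon$.

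This paper keeps the stop-feedback model and the assumption $Q>0$ of \cite{ST}. For generic $P$ and $Q$, with $n$ samples and $B$ bits on average, we prove that the optimal type-II error probability satisfies
\[
\log\frac1\beta=\frac{n\theta}{1-\epsilon}+(1+o(1))\times
\begin{cases}
-c\sqrt n/B, & \log n\ll B\ll n^{1/4},\\
sB/(1-\epsilon), & n^{1/4}\ll B\ll n.
\end{cases}
\]
The two regimes reflect two uses of a bit. It can confirm that the recent samples of the sensor were typical, which lets the center stop sooner. It can also reveal dependence between the two sources that their types do not show. The leading term shows that \cite[Theorem~1]{ST} needs a factor $1/(1-\epsilon)$.

Several ingredients are known. The factor $1/(1-\epsilon)$ comes from giving up early with probability $\epsilon$, as in variable-length coding \cite{SW}. Our test statistic and its variance appear in \cite{Watanabe}. Our transmission times follow Keller's rule for inspection schedules \cite{Keller}, which inspects at a rate proportional to the square root of the hazard rate. The main work is to show that no encoder does better. Converses based on blowing up \cite{SP}, or on its sharpening in \cite{LvHV}, lose at least order $\sqrt n$, which hides the threshold. Lemma~\ref{lem:rect} replaces them by an inequality in which the blocklength does not appear.

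\section{System Model}

The alphabets $\cX$ and $\cY$ are finite, and logarithms are to base $2$. The pairs $(X_t,Y_t)$, $t\ge1$, are i.i.d.\ with law $P$ under $\mathcal H=0$ and with law $Q$ under $\mathcal H=1$. We assume that $Q>0$ and that $P$ is not a point mass.

A test specifies finite message sets $\cM_1,\cM_2,\dots$ in advance. At time $t$ the sensor sends $M_t=f_t(X^t)\in\cM_t$. We call $t$ a \emph{transmission time} if $|\cM_t|\ge2$, and write
\[
K_t=\sum_{i\le t}\log|\cM_i|
\]
for the number of bits sent by time $t$. Based on $(M^t,Y^t)$, the center accepts $\mathcal H=0$, rejects it, or continues. Let $T$ be the time of its decision. The only feedback is the instruction to stop. The error probabilities are $\alpha=P(\text{reject})$ and $\beta=Q(\text{accept})$.

\begin{definition}
For $\epsilon\in(0,1)$, let $\beta^*(n,B,\epsilon)$ be the infimum of $\beta$ over all tests with
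\[
\alpha\le\epsilon,\qquad \max\{\E_PT,\E_QT\}\le n,\qquad \max\{\E_PK_T,\E_QK_T\}\le B .
\]
\end{definition}

\begin{remark}\label{rem:model}
In \cite{ST}, messages and decisions occur once per round of $k$ samples, and $n$ bounds the expected number of rounds. The optimal $\epsilon$-exponent $\theta^*(\epsilon)$ is the best value of $\liminf_k\liminf_n\frac1{nk}\log\frac1\beta$ at zero rate. We take zero rate to mean $\frac1k\sup_t\log|\cM_t|\to0$, since the converse in \cite{ST} also needs uniformity in $t$. Such tests are special cases of those above.
\end{remark}

\section{Main Result}

Let $P_*$ attain the minimum in
\[
\theta=\min_{\tilde P:\ \tilde P_X=P_X,\ \tilde P_Y=P_Y}D(\tilde P\|Q).
\]
Since $Q>0$, the law $P_*$ is positive on $\supp P_X\times\supp P_Y$, and there
\[
\imath(x,y):=\log\frac{P_*(x,y)}{Q(x,y)}=a(x)+b(y)
\]
for some functions $a$ and $b$ \cite{Csiszar}. We set $a$ and $b$ to $-\infty$ off the supports. Note that $\E_P\imath=\theta$. Define
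\[
V=\operatorname{Var}_P\imath,\qquad \lambda(y)=\log\frac{P_Y(y)}{Q_Y(y)},\qquad \theta_Y=D(P_Y\|Q_Y).
\]
By the chain rule, $\theta\ge\theta_Y$, and equality forces $\imath=\lambda$. If $\theta=0$, then $\imath=0$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$. The first constant is
\begin{equation}
c=\frac{\kappa^2}{2}\Big(1-\frac{\theta_Y}{\theta}\Big)\sqrt{(1-\epsilon)V},
\qquad
\kappa=\int_{-\infty}^{\infty}\sqrt{\varphi(z)\bar\Phi(z)}\,dz\approx1.44,
\end{equation}
with $c=0$ if $\theta=0$. Let $W$ and $W_*$ be the channels from $X$ to $Y$ under $P$ and $P_*$. The second constant is
\begin{equation}\label{eq:s}
s=\sup_{N\ge1}\ \sup_{\mu}\ \frac{D(\mu W^N\|\mu W_*^N)}{D(\mu\|P_X^N)},
\end{equation}
where $\mu$ ranges over the laws on $\cX^N$ with $0<D(\mu\|P_X^N)<\infty$, and $\sup\emptyset=0$. By Lemma~\ref{lem:s} below, $s$ is finite, and it vanishes only when $P=P_*$. Put
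\[
\Delta=\log\frac1{\beta^*(n,B,\epsilon)}-\frac{n\theta}{1-\epsilon}.
\]

\begin{theorem}\label{thm}
Fix $\epsilon,\eta\in(0,1)$. Let $B'\le B$ depend on $n$, with $B'/\log n\to\infty$ and $B/n\to0$. Then, as $n\to\infty$,
\begin{align}
\Delta&\le(1+\eta)\frac{sB}{1-\epsilon}-(1-\eta)\frac{c\sqrt n}{B}+O(\log n),\label{eq:upper}\\
\Delta&\ge(1-\eta)\frac{s(B-B')}{1-\epsilon}-(1+\eta)\frac{c\sqrt n}{B'}-O(\log^3n).\label{eq:lower}
\end{align}
In particular, the following hold when $c>0$.
\begin{enumerate}
\item If $B=o(n^{1/4})$, then $\Delta=-(1+o(1))\,c\sqrt n/B$. When $P=P_*$, this holds for all $B=o(\sqrt n/\log^3n)$.
\item If $P\ne P_*$ and $B/n^{1/4}\to\infty$, then $\Delta=(1+o(1))\,sB/(1-\epsilon)$.
\item Let $P\ne P_*$ and $B_0=\sqrt{(1-\epsilon)c/s}\;n^{1/4}$. For large $n$, we have $\Delta<0$ if $B\le(1-\eta)B_0$, and $\Delta>0$ if $B\ge(2+\eta)B_0$.
\end{enumerate}
\end{theorem}
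\begin{IEEEproof}
Sections~\ref{sec:conv} and~\ref{sec:ach} prove \eqref{eq:upper} and \eqref{eq:lower}. The three statements follow by applying these bounds with arbitrarily small $\eta$, and with $B'=B$, $B'=n^{1/4}$ and $B'=B_0$, respectively.
\end{IEEEproof}

\begin{corollary}\label{cor}
In the model of Remark~\ref{rem:model}, $\theta^*(\epsilon)=\theta/(1-\epsilon)$. One bit per round achieves this value for every $k$.
\end{corollary}
\begin{IEEEproof}
The proof is in Section~\ref{sec:cor}.
\end{IEEEproof}

The converse in \cite{ST} selects a rectangle that belongs to one value of $T$, which may exceed $n$, and then averages the resulting bound over $T$. The factor $1/(1-\epsilon)$ is lost at that step.

\begin{remark}
In general \eqref{eq:s} is a multi-letter expression, like the positive-rate exponent of \cite{AC}. If $Q$ is a product law, then $P_*=P_XP_Y$, and $s$ is the strong data processing constant of $(P_X,W)$, for which $N=1$ suffices \cite{AG}. If $P$ is also a product law, then $s=0$.
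\end{remark}

\subsection{Proof of Converse for Theorem~\ref{thm}}\label{sec:conv}

We use two lemmas, both proved in Section~\ref{sec:lem}.

\begin{lemma}\label{lem:s}
The constant $s$ is finite, and $s=0$ if and only if $P=P_*$. For each $\gamma>0$ there are $N$ and a map $f\colon\cX^N\to\cM$, with $|\cM|\ge2$, such that the divergence of the law of $(f(X^N),Y^N)$ under $P$ from its law under $P_*$ is at least $(1-\gamma)s\log|\cM|$.
\end{lemma}

\begin{lemma}\label{lem:rect}
For each $\eta>0$ there is $A_\eta<\infty$ such that, for all $N$ and all $C\subseteq\cX^N$, $F\subseteq\cY^N$ with $P^N(C\times F)>0$,
\[
\log\frac{P^N(C\times F)}{P_*^N(C\times F)}\le(1+\eta)s\log\frac1{P_X^N(C)}+A_\eta\log\frac{P_X^N(C)}{P^N(C\times F)} .
\]
\end{lemma}

\emph{Notation for both directions.} We fix a small $\gamma>0$. Implied constants may depend on $P$, $Q$, $\epsilon$ and all fixed parameters, but not on $n$ or on the test. Unmarked expectations are under $P$. Let $t^-$ be the last transmission time not exceeding $t$, or $0$ if there is none. Put
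\[
S_t=\sum_{i\le t}\imath(X_i,Y_i),\qquad U_t=S_{t^-}+\sum_{t^-<i\le t}\lambda(Y_i).
\]
Let $\Omega$ be the event that, for each $\xi\in\{a,\imath,\lambda\}$ and all $0\le u<v\le n^3$,
\begin{equation}\label{eq:Omega}
\Big|\sum_{u<i\le v}\xi(X_i,Y_i)-(v-u)\E\xi\Big|\le A_0\sqrt{(v-u)\log n}.
\end{equation}
By Hoeffding's inequality we can fix $A_0$ so that $P(\Omega^c)\le n^{-4}$. On $\Omega$,
\begin{equation}\label{eq:mono}
S_v-S_u\ge\theta_-(v-u)-O(\log n),\qquad U_v\le S_v+O(\log n),
\end{equation}
where $\theta_-=(1-\gamma)\theta$. The first bound is trivial if $\theta=0$, and the second if $\theta=\theta_Y$.

Given $r\in[0,1)$ and integers $t_1<\dots<t_J$ with gaps $h_j=t_{j+1}-t_j$, define
\begin{equation}\label{eq:w}
w(t)=\min\Big\{t_{j+1}-t,\ \frac{1-r}{r}(t-t_j)\Big\},\qquad t_j<t\le t_{j+1},
\end{equation}
and $w=0$ elsewhere. The second entry is $+\infty$ if $r=0$. On the $j$th gap, $w$ is unimodal and at most $h_j$. Comparison with an integral gives
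\begin{equation}\label{eq:tent}
\sum_{t_j<t\le t_{j+1}}w(t)=\frac{1-r}2h_j^2+O(h_j),
\qquad \sum_t|w(t+1)-w(t)|\le2(t_J-t_1).
\end{equation}

Now fix a feasible test, and let $L=\log(1/\beta)$ and $s'=(1+\eta)s$. Here $L<\infty$ because $Q>0$. Force a rejection at time $n^3$ if the test has not stopped. This adds at most $n^{-2}$ to $\alpha$ and does not increase the type-II error probability, $T$ or $K_T$. Steps 1 and 2 use only $B=O(n)$.

\emph{Step 1: The evidence needed to accept.} We claim that, for a large constant $A$,
\begin{equation}\label{eq:evidence}
P\big(\text{accept},\ U_T+s'K_T<L-A\log n\big)\le n^{-2}.
\end{equation}
Otherwise, for some $t\le n^3$, this event meets $\{T=t\}$ with probability more than $n^{-5}$. Partition $\cX^t$ into cells according to $M^t$ and the type of $x^{t^-}$. The number of cells is at most $H=2^{K_t}(t+1)^{|\cX|}$. Within a cell $C$, the event $\{T=t\}$, the decision and $U_t$ depend only on $y^t$. So the event in question is a disjoint union of rectangles $C\times F_C$, where we may take $F_C\subseteq(\supp P_Y)^t$.

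Discard the cells with $P_X^t(C)<n^{-5}/(3H)$ and those with $P^t(C\times F_C)<n^{-5}P_X^t(C)/3$. The remaining rectangles have total $P$-probability at least $n^{-5}/3$. By Lemma~\ref{lem:rect}, each satisfies
\[
P_*^t(C\times F_C)\ge2^{-s'K_t}n^{-O(1)}P^t(C\times F_C).
\]
A cell restricts only the first $t^-$ letters of $x^t$. Hence $Q^t(C\times\{y^t\})=2^{-U_t}P_*^t(C\times\{y^t\})$ for $y^t\in F_C$. Summing over the remaining rectangles gives $\beta\ge2^{-L}n^{A-O(1)}$, where the $O(1)$ does not depend on $A$. This is a contradiction for large $A$, so \eqref{eq:evidence} holds.

\emph{Step 2: Wald's identity.} By \eqref{eq:mono} and \eqref{eq:evidence}, there are a number $L'=L-O(\log n)$ and an event $\cA\subseteq\Omega$ with $P(\cA)\ge1-\epsilon-3n^{-2}$ on which
\begin{equation}\label{eq:accept}
\min\{U_T,S_T\}+s'K_T\ge L'.
\end{equation}
Let $\tau=\min\{t\ge0:S_t+s'K_t\ge L'\}$. Then $\tau\le T$ on $\cA$. Apply \eqref{eq:mono} between $\tau$ and $T$ on $\cA$, and between $0$ and $T$ on $\Omega\setminus\cA$. The event $\Omega^c$ contributes $-o(1)$ at worst, since $T\le n^3$. Wald's identity then gives
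\[
n\theta+s'B\ge\E[S_T+s'K_T]\ge P(\cA)L'+\theta_-\E[T-\tau;\cA]+\theta_-\E[T;\cA^c]-O(\log n).
\]
Thus $L=O(n)$, and
\begin{equation}\label{eq:omega}
\omega:=n\theta+s'B-(1-\epsilon)L\ \ge\ \theta_-\E[T-\tau;\cA]+\theta_-\E[T;\cA^c]-O(\log n).
\end{equation}
To prove \eqref{eq:upper}, we must show that
\begin{equation}\label{eq:goal}
\omega\ge(1-\eta)(1-\epsilon)c\sqrt n/B-O(\log n).
\end{equation}
This is already clear if $c=0$, if $B>\sqrt n/\log n$, or if $\omega>\sqrt n$. We assume from now on that none of these holds. Then $V>0$, $\theta>\theta_Y$, and
\[
m:=L'/\theta=(1+o(1))\frac n{1-\epsilon}.
\]
Put $\sigma=\sqrt{Vm}/\theta$ and $z(t)=(t-m)/\sigma$. Fix a large $Z$, and let $I$ be the set of integers with $|z(t)|\le Z$.

\emph{Step 3: The law of $\tau$.} We first show that $\cA$ is nearly determined by the first $t_0=\lfloor n^{3/4}\rfloor$ samples. By \eqref{eq:omega}, $\E[T;\cA^c]=O(\sqrt n)$, so $P(\cA^c,T>t_0)=o(1)$. On $\cA\cap\{T\le t_0\}$, inequality \eqref{eq:accept} forces $s'K_T\ge L'/2$, which has probability $O(B/n)$. Together with Chebyshev's inequality, this shows that
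\[
\cD=\{T>t_0,\ |S_{t_0}-\theta t_0|\le n^{0.45}\}
\]
differs from $\cA$ by an event of probability $o(1)$. The event $\cD$ depends only on the first $t_0$ samples.

Next, let $t_+=\max I$. We claim that $K_{t_+}\le A_1B$, where $A_1=2/((1-\epsilon)\bar\Phi(Z))$. Suppose not, and let $t'\le t_+$ be the first time with $K_{t'}>A_1B$. On $\Omega$, every $t<t'$ satisfies $S_t+s'K_t\le S_{t_+}+o(\sqrt n)$. The central limit theorem, applied conditionally on the first $t_0$ samples, gives
\[
P(\cA,\tau\ge t')\ge(1-\epsilon)\bar\Phi(Z)-o(1).
\]
Then $\E K_T\ge(2-o(1))B$, a contradiction. In particular $K_t=o(\sqrt n)$ on $I$.

By \eqref{eq:mono}, within $\Omega$,
\[
\{S_t+s'K_t\ge L'\}\subseteq\{\tau\le t\}\subseteq\{S_t+s'K_t\ge L'-O(\log n)\}.
\]
The Berry--Esseen theorem, again applied conditionally, gives uniformly in $t\in I$
\begin{equation}\label{eq:law}
P(\cD,\tau\le t)=\E[\Phi(\zeta_t);\cD]+O\Big(\frac{\log n}{\sqrt n}\Big),
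\qquad
\zeta_t=\frac{\theta(t-m)+s'K_t+S_{t_0}-\theta t_0}{\sqrt{V(t-t_0)}} .
\end{equation}
On $\cD$ we have $\zeta_t=z(t)+o(1)$. Since $K_t$ is nondecreasing, we also have $\zeta_t-\zeta_{t-1}\ge(1-o(1))/\sigma$. Therefore, uniformly on $\cD$ and $I$,
\begin{equation}\label{eq:density}
\Phi(\zeta_t)-\Phi(\zeta_{t-1})\ge(1-o(1))\,\varphi(z(t))/\sigma .
\end{equation}

\emph{Step 4: The delay after $\tau$.} Take the transmission times in $I$ and add at most $\gamma B$ integers of $I$, including its endpoints, so that all gaps are $O(\sigma/B)$. Call the resulting points $t_1<\dots<t_J$, and put $z_j=z(t_j)$. Define $w$ by \eqref{eq:w} with $r=(\theta_Y+\gamma)/\theta_-$, which lies in $(0,1)$ for small $\gamma$. We claim that, on $\cA$,
\begin{equation}\label{eq:delay}
T-\tau\ge w(\tau)-O(\log n).
\end{equation}
Only the case $t_j<\tau\le T<t_{j+1}$ needs proof. In that case nothing is transmitted in $(t_j,T]$. So $K_T=K_{\tau-1}$, and \eqref{eq:accept} gives $S_{\tau-1}<U_T$. By \eqref{eq:Omega} and \eqref{eq:mono},
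\[
S_{t_j}+\theta_-(\tau-t_j)-O(\log n)\le S_{\tau-1}<U_T\le S_{t_j}+(\theta_Y+\gamma)(T-t_j)+O(\log n).
\]
Thus $T-t_j\ge(\tau-t_j)/r-O(\log n)$, which proves \eqref{eq:delay}.

Since $w=O(\sigma/B)$, replacing $\cA$ by $\cD$ changes $\E[w(\tau);\cA]$ by $o(\sigma/B)$. By summation by parts and \eqref{eq:tent}, the error term in \eqref{eq:law} changes $\E[w(\tau);\cD]$ by $O(\log n)$. Hence \eqref{eq:tent} and \eqref{eq:density} give
\begin{equation}\label{eq:meandelay}
\E[T-\tau;\cA]\ge(1-\epsilon-o(1))\frac{1-r}2\sum_{j<J}\frac{\varphi(z_j)h_j^2}{\sigma}-o(\sigma/B)-O(\log n).
\end{equation}

\emph{Step 5: Counting bits.} Each transmission time $t_j$ costs at least one bit if $T\ge t_j$. By \eqref{eq:law}, this has probability at least $(1-\epsilon-o(1))\bar\Phi(z_j)$. Allowing for the added points,
\[
\sum_j\bar\Phi(z_j)\le(1+\gamma+o(1))\frac B{1-\epsilon}.
\]
Since $\max_jh_j/\sigma\to0$, the Cauchy--Schwarz inequality gives
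\[
\Big(\sum_{j<J}\frac{\varphi(z_j)h_j^2}{\sigma}\Big)\Big(\sum_{j<J}\bar\Phi(z_j)\Big)
\ge\sigma\Big(\sum_{j<J}\sqrt{\varphi(z_j)\bar\Phi(z_j)}\,\frac{h_j}\sigma\Big)^2
=\sigma\big(\kappa_Z^2+o(1)\big),
\]
where $\kappa_Z=\int_{-Z}^Z\sqrt{\varphi\bar\Phi}$. Inserting these two bounds into \eqref{eq:meandelay} and \eqref{eq:omega} yields
\[
\omega\ge(1-o(1))\,\frac{\theta_-(1-r)(1-\epsilon)^2\kappa_Z^2\,\sigma}{2(1+\gamma)B}-O(\log n).
\]
As $\gamma\to0$ and $Z\to\infty$, we have $\theta_-(1-r)\to\theta-\theta_Y$ and $\kappa_Z\to\kappa$. Also $\sigma=(1+o(1))\theta^{-1}\sqrt{Vn/(1-\epsilon)}$. A small $\gamma$ and a large $Z$ therefore give \eqref{eq:goal}, and \eqref{eq:upper} follows.

\subsection{Proof of Achievability for Theorem~\ref{thm}}\label{sec:ach}

If $P=Q$, then $\theta=c=s=0$ and accepting at once suffices. So let $P\ne Q$. We may assume $B'\le\sqrt n/\log n$, because \eqref{eq:lower} for this value implies it for larger ones.

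\emph{Step 1: A preliminary phase.} The sensor forwards its first $2n_0$ samples, where $n_0$ is a large multiple of $\log n$. On the first $n_0$ pairs, the center runs a test with both error probabilities at most $n^{-2}$, and it stops and rejects if that test does. Each outcome of the next $n_0$ pairs has $P$-probability at most $n^{-2}$, since $P$ is not a point mass. The center also rejects on a set of these outcomes, chosen so that the total $P$-probability of stopping lies in $[\epsilon-2/n,\epsilon-1/n]$.

Otherwise a main phase starts on fresh samples, and we restart the clock. It will use at most $O(n)$ samples and $O(n\log n)$ bits. Under $Q$ it is reached with probability at most $n^{-2}$, so the constraints under $Q$ hold. It suffices that, under $P$, the main phase satisfy
\begin{equation}\label{eq:target}
P(\text{reject})=O(n^{-2}),\qquad \E T\le\frac n{1-\epsilon}-A\log n,\qquad \E K_T\le\frac B{1-\epsilon}-A\log n,
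\end{equation}
for a suitable constant $A$.

\emph{Step 2: Bits that describe the dependence.} If $s=0$, put $G=g=0$. Otherwise take $f$ from Lemma~\ref{lem:s} and apply it to
\[
\Big\lfloor\frac{B-B'}{(1-\epsilon)\log|\cM|}\Big\rfloor
\]
consecutive blocks. These occupy the first $o(n)$ samples. The sensor sends the results at its first transmission time $t_1$, which will be of order $n$. Let $G$ be the sum over the blocks of the log-likelihood ratio of $(f(X^N),Y^N)$ between $P$ and $P_*$, with the value $-\infty$ where $P$ vanishes. Then $\E_{P_*}2^G\le1$. By Hoeffding's inequality, $P(G<g)\le n^{-2}$ for some
\[
g=(1-2\gamma)\frac{s(B-B')}{1-\epsilon}-O(\log n).
\]
Since $2^\imath Q=P_*$ and $2^\lambda Q_Y=P_Y$, the same samples can also be counted in $U_t$:
\begin{equation}\label{eq:evalue}
\E_Q2^{U_t+G}\le1\qquad\text{for every }t\ge t_1 .
\end{equation}

\emph{Step 3: Bits that allow the center to stop.} Assume $c>0$ until Step 5. Let $m=(1+o(1))n/(1-\epsilon)$ be chosen later, and define $\sigma$ and $z(t)$ from $m$ as before. Put
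\[
\rho(z)=\sqrt{\frac{\varphi(z)}{\bar\Phi(z)}}+\frac\gamma{1+z^2},
\qquad
q=\frac{B'}{(1-\epsilon)(1+3\gamma)(\kappa+\pi\gamma)} .
\]
Let $Z_n$ be a large multiple of $\sqrt{\log n}$. The transmission times are
\[
t_1=\lfloor m-Z_n\sigma\rfloor,\qquad t_{j+1}=t_j+h_j,\qquad h_j=\Big\lceil\frac\sigma{q\rho(z_j)}\Big\rceil,\qquad z_j=z(t_j),
\]
ending with the first $t_J\ge m+Z_n\sigma$. In this range $\rho=O(\log^{1/4}n)$ and $1/\rho=O(\log n)$. Our assumptions on $B'$ give, uniformly in $j$,
\[
h_j=(1+o(1))\frac\sigma{q\rho(z_j)},\qquad h_{\max}=O\Big(\frac{\sigma\log n}q\Big)=o(\sigma),\qquad J=O(q\log n).
\]

Let $R=\lceil\gamma^{-1}|\cX|\log(2m+1)\rceil$ and $\delta=A_0\sqrt{Rh_{\max}\log n}$. Then
\begin{equation}\label{eq:delta}
4\delta=O\big(\sqrt{\sigma/q}\,\log^{3/2}n\big)\le\gamma\sigma/q+O(\log^3n).
\end{equation}
At $t_1,t_{R+1},t_{2R+1},\dots$ the sensor sends the type of all its samples in the main phase. At any other $t_j$, let $t'$ be the time of the last type. The sensor sends one bit, which says whether
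\[
\sum_{t'<i\le t_j}a(X_i)\ge(t_j-t')\E a-\delta .
\]
The center replaces the sum on the left by the right side if the answer is yes, and by $-\infty$ otherwise. For $t_1\le t\le t_J$ it thereby computes a statistic $\hat U_t$ with $\hat U_t\le U_t$ always, and $\hat U_t\ge U_t-2\delta$ on $\Omega$.

If $G\ge g$, the center accepts at the first such $t$ with $\hat U_t\ge\theta m-4\delta$. If it has not accepted by time $t_J$, it rejects. By \eqref{eq:evalue}, Markov's inequality and a union bound,
\begin{equation}\label{eq:beta}
\log(1/\beta)\ge\theta m+g-4\delta-\log(2m).
\end{equation}

\emph{Step 4: Expected length and bits.} Let $\tau=\min\{t:S_t\ge\theta m\}$. Wald's identity gives $\E\tau\le m+O(1)$. On $\Omega$ we have $t_1<\tau\le t_J$. As in \eqref{eq:law}, the bound \eqref{eq:mono} and the Berry--Esseen theorem give
\begin{equation}\label{eq:law2}
P(\tau\le t)=\Phi(z(t))+O(\log n/\sqrt n),\qquad t_1\le t\le t_J.
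\end{equation}
Here we used $\theta(t-m)/\sqrt{Vt}=z(t)+O(\log n/\sqrt n)$.

Define $w$ by \eqref{eq:w} with $r=\theta_Y/\theta$. Suppose that $\Omega$ holds, $G\ge g$, and $t_j<\tau\le t_{j+1}$. Then $U_{t_{j+1}}=S_{t_{j+1}}\ge\theta m-\delta$, so the center accepts by time $t_{j+1}$. Also $S_{t_j}\ge\theta m-\theta(\tau-t_j)-\delta$. If $r>0$ and $t=t_j+\lceil(\tau-t_j)/r\rceil$ is less than $t_{j+1}$, it follows that $U_t\ge\theta m-2\delta$, so the center accepts by time $t$. Thus, except with probability $O(n^{-2})$, the center accepts, $T\le t_{j+1}$, and $T\le\tau+w(\tau)+1$.

By \eqref{eq:law2}, \eqref{eq:tent} and summation by parts,
\begin{align*}
\E w(\tau)&\le\sum_{j<J}\Big(\frac{1-r}2h_j^2+O(h_j)\Big)\frac1\sigma\max_{[z_j,z_{j+1}]}\varphi+O(\log^{3/2}n)\\
&=(1+o(1))\frac{(1-r)\sigma}{2q}\int\frac\varphi\rho+O(\log^{3/2}n).
\end{align*}
The expected number of transmissions is at most
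\[
2+\sum_jP(\tau>t_j)=\sum_j\bar\Phi(z_j)+o(q)=(1+o(1))\,q\int\rho\bar\Phi .
\]
Both Riemann sums converge, because the mesh tends to zero and the integrands are continuous and $O((1+z^2)^{-1})$. By the choice of $\rho$, we have $\int\varphi/\rho\le\kappa$ and $\int\rho\bar\Phi\le\kappa+\pi\gamma$.

A type costs at most $\gamma R$ bits and is sent once in $R$ transmissions. So Step 3 uses on average at most
\[
(1+\gamma)(\kappa+\pi\gamma+o(1))\,q+O(\log n)\le\frac{B'}{1-\epsilon}-A\log n
\]
bits, since $B'/\log n\to\infty$. Step 2 uses at most $(B-B')/(1-\epsilon)$ bits. Finally, with $\sigma_0=\theta^{-1}\sqrt{Vn/(1-\epsilon)}$, choose
\[
m=\frac n{1-\epsilon}-(1+\gamma)\frac{(1-r)\kappa\sigma_0}{2q}-\log^2n .
\]
Then all of \eqref{eq:target} holds for large $n$, and
\[
\theta m=\frac{n\theta}{1-\epsilon}-(1+O(\gamma))\frac{c\sqrt n}{B'}-O(\log^2n),
\]
with an absolute constant in $O(\gamma)$. For small $\gamma$, inequalities \eqref{eq:delta} and \eqref{eq:beta} give \eqref{eq:lower}.

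\emph{Step 5: The case $c=0$.} Let $m=\lfloor n/(1-\epsilon)-\log^2n\rfloor$. If $V=0$, then $S_m=\theta m$ almost surely under $P$. The sensor sends its type at $t_1=m$, and the center accepts if and only if $S_m\ge\theta m$ and $G\ge g$.

If $V>0$, then $\theta=\theta_Y>0$ and $\imath=\lambda$, so the center knows $S_t=U_t$ without help. Take $t_1=\lfloor m/2\rfloor$. If $G\ge g$, the center accepts at the first $t\in[t_1,2m]$ with $S_t\ge\theta m$. If it has not accepted by time $2m$, it rejects.

In both cases \eqref{eq:target} holds, by \eqref{eq:Omega} and Wald's identity, and \eqref{eq:beta} holds with $\delta=0$. This proves \eqref{eq:lower}.

\subsection{Proof of Corollary~\ref{cor}}\label{sec:cor}

Fix $k$ and let $R_k=\frac1k\sup_t\log|\cM_t|$. A test with $n$ rounds on average uses at most $nk$ samples and $nkR_k$ bits on average. Inequality \eqref{eq:omega} with $\eta=1$ gives
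\[
(1-\epsilon)\log(1/\beta)\le nk(\theta+2sR_k)+O(\log n).
\]
Letting $n\to\infty$ and then $k\to\infty$ proves the converse.

For achievability we may assume $P\neq Q$. The preliminary phase of Section~\ref{sec:ach} takes $O(\log n)$ rounds with binary messages. It leaves room for a main phase of fixed length $N=(1-o(1))nk/(1-\epsilon)$, in which we use a one-bit test as in \cite{Han}. The sensor reports whether $\sum_ia(X_i)\ge N(\E a-\gamma)$. The center accepts if this holds and $\sum_ib(Y_i)\ge N(\E b-\gamma)$. The type-I error probability of this phase is exponentially small. Since $\E_Q2^{S_N}=1$, we have $\beta\le2^{-N(\theta-2\gamma)}$. Letting $\gamma\to0$ finishes the proof.

\section{Proofs of Lemmas~\ref{lem:s} and~\ref{lem:rect}}\label{sec:lem}

Neither statement depends on the base of the logarithm, so this section uses natural logarithms. We shrink the alphabets to $\supp P_X$ and $\supp P_Y$, so that $P_*>0$. We use the variational inequality $\E_\mu\psi\le D(\mu\|\nu)+\log\E_\nu e^\psi$ and two published results.

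\begin{itemize}
\item \emph{Reverse hypercontractivity} \cite[Corollary~1.11]{MOS}. On a product probability space, let $\mathsf T$ resample each coordinate independently with probability $\delta$. Write $\|f\|_p=(\E f^p)^{1/p}$. If $f\ge0$, $q<p<1$ and $1-\delta\le(1-p)/(1-q)$, then $\|\mathsf Tf\|_q\ge\|f\|_p$.
\item \emph{Self-bounding functions} \cite{Maurer}, \cite[Theorem~6.19]{BLM}. Let $g\ge0$ be a function of independent variables, and let $g_i$ be its minimum over the $i$th variable. If $\sum_i(g-g_i)^2\le Ag$ everywhere, then $\log\E e^{ug}\le u\,\E g/(1-Au/2)$ for $0<u<2/A$.
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:s}}

Write $P_*=(1-\delta)P_1+\delta P_XP_Y$, where $\delta\in(0,1)$ and $P_1$ is a law with the same marginals. Let $p=\delta/2$. Given $\mu$, let $f=d\mu/dP_X^N$ and $D=D(\mu\|P_X^N)$. The density of $\mu W_*^N$ with respect to $P_Y^N$ is $h=\mathsf Tf_1$, where $f_1(y)=\E_{P_1^N}[f\mid y]$. Reverse hypercontractivity and two applications of Jensen's inequality give
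\[
\|h\|_{-p}\ge\|f_1\|_p\ge\|f\|_p=(\E_\mu f^{p-1})^{1/p}\ge e^{-(1-p)D/p}.
\]
Since $D(\mu W^N\|P_Y^N)\le D$, the variational inequality yields
\[
D(\mu W^N\|\mu W_*^N)\le D-\E_{\mu W^N}\log h\le D+\frac Dp-\log\|h\|_{-p}\le\frac{2D}p .
\]
Hence $s\le4/\delta$. Clearly $s=0$ if $P=P_*$. If $P\ne P_*$, then $P_X$ is not a point mass and $W(\cdot|x)\ne W_*(\cdot|x)$ for some $x$. Taking $\mu$ concentrated on $x$ shows that $s>0$.

For the last claim we may assume $s>0$. By continuity, choose $N$ and a law $\mu$ with rational entries whose ratio in \eqref{eq:s} exceeds $(1-\gamma)s$. Let $j$ be a large multiple of the denominators. Let $C\subseteq(\cX^N)^j$ be the type class of $\mu$, and let $\mu_C$ be uniform on $C$. The standard bounds on type classes \cite{CK} give
\[
p_C:=P_X^{Nj}(C)=e^{-jD(\mu\|P_X^N)-O(\log j)},\qquad \mu_C\le j^{O(1)}\mu^j .
\]
Let $\psi$ be the log-likelihood ratio of $(\mu W^N)^j$ to $(\mu W_*^N)^j$. Each of the $j$ marginals of $\mu_C$ is $\mu$, so the mean of $\psi$ under $\mu_CW^{Nj}$ is $jD(\mu W^N\|\mu W_*^N)$. The mean of $e^\psi$ under $\mu_CW_*^{Nj}$ is at most $j^{O(1)}$. Therefore
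\begin{equation}\label{eq:block}
D(\mu_CW^{Nj}\|\mu_CW_*^{Nj})\ge jD(\mu W^N\|\mu W_*^N)-O(\log j).
\end{equation}

The encoder reads $\lceil j/p_C\rceil$ blocks of length $Nj$. It outputs the index of the first block in $C$, or $0$ if there is none. Then $\log|\cM|=jD(\mu\|P_X^N)+O(\log j)$. The output has the same law under $P$ and $P_*$, and it is nonzero with probability at least $1-e^{-j}$. Given a nonzero output, the indicated block has law $\mu_C$. By data processing, the divergence in the lemma is at least $1-e^{-j}$ times the left side of \eqref{eq:block}. A large $j$ proves the claim.

\subsection{Proof of Lemma~\ref{lem:rect}}

If $s=0$, then $P=P_*$ and the left side is zero. So let $s>0$, and fix $\gamma>0$. Constants $A,A',\dots$ depend only on $P$, $P_*$ and $\gamma$. We write $X$ and $Y$ for whole sequences.

Let $(X,Y)$ have law $\nu=P^N(\cdot\mid C\times F)$. Given $(X,Y)$, draw $Y'$ from $W^N(\cdot|X)$, and let $\nu'$ be the law of $(X,Y')$. The definition of $s$ controls $Y'$, and we will transfer this control to $Y$. Put
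\[
\ell=\log\frac1{P^N(C\times F)},\qquad \chi=\log\frac{P_X^N(C)}{P^N(C\times F)},\qquad
d=D(\nu_Y\|P_Y^N),\qquad d'=D(\nu'_Y\|P_Y^N).
\]
Then $D(\nu\|P^N)=\ell$. By Jensen's inequality,
\begin{equation}\label{eq:chi}
D(\nu\|\nu')=\E\log\frac1{W^N(F|X)}\le\chi .
\end{equation}

Let $g(y)=-\log P_*^N(C\mid y)$. We have $\nu_Y(y)=e^\ell P_Y^N(y)P^N(C\mid y)$ on $F$, so Jensen's inequality gives
\begin{equation}\label{eq:start}
\log\frac{P^N(C\times F)}{P_*^N(C\times F)}\le\E\log\frac{P^N(C\mid Y)}{P_*^N(C\mid Y)}=d-\ell+\E g(Y).
\end{equation}
The law $\nu_X$ is supported on $C$ and is at most $e^\ell P_X^N$. Hence $\nu_XW_*^N\le e^{\ell-g}P_Y^N$, and \eqref{eq:s} gives
\begin{equation}\label{eq:sdef}
s\ell\ge D(\nu_XW^N\|\nu_XW_*^N)\ge d'-\ell+\E g(Y').
\end{equation}
We prove below that
\begin{align}
\E g(Y)&\le(1+\gamma)\E g(Y')+A\chi,\label{eq:one}\\
d&\le d'+\gamma\ell+A\chi.\label{eq:two}
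\end{align}
By \eqref{eq:sdef}, \eqref{eq:one}, \eqref{eq:two} and $d'\ge0$, the right side of \eqref{eq:start} is at most $(s+\gamma(s+2))\ell+2A\chi$. Since $\ell=\log(1/P_X^N(C))+\chi$, the lemma follows with $\gamma=\eta s/(s+2)$.

\emph{Proof of \eqref{eq:one}.} Let $p_*>0$ be the smallest one-letter conditional probability $P_*(x|y)$. Fix a sequence $y$, and let $\pi_i$ be the $i$th marginal of $P_*^N(\cdot\mid C,y)$. If $\tilde y$ differs from $y$ only in position $i$, then
\[
e^{g(y)-g(\tilde y)}=\sum_{x\in\cX}\pi_i(x)\frac{P_*(x|\tilde y_i)}{P_*(x|y_i)}\le1+\frac{\|\pi_i-P_*(\cdot|y_i)\|_1}{p_*}.
\]
By Pinsker's inequality and the superadditivity of divergence from a product law,
\[
\sum_i\big(g(y)-g_i(y)\big)^2\le\frac2{p_*^2}\sum_iD\big(\pi_i\|P_*(\cdot|y_i)\big)
\le\frac2{p_*^2}D\big(P_*^N(\cdot\mid C,y)\,\|\,P_*^N(\cdot\mid y)\big)=\frac2{p_*^2}\,g(y).
\]
Thus $g$ is self-bounding, with a constant independent of $N$ and $C$. Choose $u>0$ with $1/(1-u/p_*^2)=1+\gamma$. Given $X=x$, the law of $Y'$ is the product law $W^N(\cdot|x)$, and the law of $Y$ is that law conditioned on $F$. The variational and self-bounding inequalities give
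\[
\E[g(Y)\mid x]\le(1+\gamma)\E[g(Y')\mid x]+\frac1u\log\frac1{W^N(F|x)} .
\]
Averaging over $x$ and using \eqref{eq:chi} proves \eqref{eq:one}.

\emph{Proof of \eqref{eq:two}.} We start with a one-letter bound. For a nonnegative vector $\pi$ on $\supp P$, let $v(x,y)=\pi(x,y)/(\pi_Y(y)P(x|y))$ and
\[
\Psi(\pi)=\sum_{x,y}\pi(x,y)\log v=\sum_{x,y}\pi_Y(y)P(x|y)\,(v\log v-v+1).
\]
The values of $v$ lie in a bounded interval that depends only on $P$. On that interval, $v\log^2v$ is at most a constant times $v\log v-v+1$. As a function of $\sqrt\pi$ in the open orthant, $\Psi$ has a gradient of squared norm $4\sum\pi\log^2v$, which is therefore at most a constant times $\Psi$. It follows that $\sqrt\Psi$ is a Lipschitz function of $\sqrt\pi$, and by continuity this holds on the closed orthant. For laws $\pi,\pi'$ on $\supp P$ we have $\|\sqrt\pi-\sqrt{\pi'}\|_2^2\le D(\pi\|\pi')$. Hence
\[
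\Psi(\pi')\le(1+\gamma)\Psi(\pi)+A'D(\pi\|\pi').
\]
Now let $\pi'=\pi_X\times W$. Expanding $D(\pi\|P)$ and $D(\pi'\|P)$ by the chain rule in both orders gives
\begin{equation}\label{eq:letter}
D(\pi_Y\|P_Y)-D(\pi'_Y\|P_Y)=D(\pi\|\pi')+\Psi(\pi')-\Psi(\pi)\le\gamma\Psi(\pi)+(A'+1)D(\pi\|\pi').
\end{equation}

We replace $Y'$ by $Y$ one letter at a time, as in the Csisz\'ar sum identity \cite{CK}. Let $\Gamma_i=(Y_1,\dots,Y_{i-1},Y'_{i+1},\dots,Y'_N)$. Let $\pi^{i}$ and $\pi'^{\,i}$ be the conditional laws of $(X_i,Y_i)$ and $(X_i,Y'_i)$ given $\Gamma_i$. Then $\pi'^{\,i}=\pi^i_X\times W$, and telescoping gives
\begin{equation}\label{eq:tele}
d-d'=\sum_i\E\big[D(\pi^i_Y\|P_Y)-D(\pi'^{\,i}_Y\|P_Y)\big].
\end{equation}
By convexity, further conditioning can only increase a conditional divergence. The letters $Y'_{i+1},\dots,Y'_N$ are generated from $X_{i+1}^N$ by independent noise, so they can be dropped from any conditioning that contains $X_{i+1}^N$. With the chain rule, this gives
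\begin{align*}
\sum_i\E D(\pi^i\|\pi'^{\,i})&\le\sum_i\E D\big(\nu_{Y_i|X,Y^{i-1}}\,\|\,W(\cdot|X_i)\big)=D(\nu\|\nu')\le\chi,\\
\sum_i\E\Psi(\pi^i)&\le\sum_i\E D\big(\nu_{X_i|Y,X_{i+1}^N}\,\|\,P(\cdot|Y_i)\big)=\ell-d\le\ell .
\end{align*}
Applying \eqref{eq:letter} to each term of \eqref{eq:tele} proves \eqref{eq:two}.

\section{Conclusion}

With stop-feedback, the sequential zero-rate exponent is $\theta/(1-\epsilon)$. For generic sources and $\log n\ll B\ll n$, the next term is $-c\sqrt n/B$ below order $n^{1/4}$ bits and $sB/(1-\epsilon)$ above it. Two questions remain open. When $B$ is exactly of order $n^{1/4}$, our bounds do not match in the constant, and they locate the change of sign only within a factor of two. We also have no single-letter formula for $s$ for general $P$ and $Q$.

\end{document}
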